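\documentclass[11pt,reqno,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\wto}{\stackrel{w}{\rightarrow}}

\title{On the best normalization of the contaminated sample mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In the inflated variance model, the standardized sample mean need not be asymptotically normal. Berckmoes and Molenberghs bounded its asymptotic Kolmogorov distance from the normal law by a Lindeberg index. We determine how much of this error can be removed when the standard deviation is replaced by an arbitrary positive, shift invariant, possibly randomized statistic. If the statistic may depend on the target distribution $F$ and on the contamination parameters, the smallest attainable distance equals the median bias of the sample mean, up to a vanishing term. If $F$ is symmetric, one explicit statistic, which needs no knowledge of the model, yields asymptotic normality under every contamination. It does so uniformly over all independent observations that are symmetric about a common center and have no atom there, without moment conditions. Two lower bounds limit these improvements. For normal $F$, a statistic that works for all contaminations of a given average size must have unbounded mean, relative to the standard deviation, for one of them. For every asymmetric $F$, there are contaminations with arbitrarily small Lindeberg index for which no normalization improves on the order of that index.
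\end{abstract}

\maketitle

\section{Introduction}

Consider independent observations $X_1,\dots,X_n$ with mean $\mu$. The error $X_k-\mu$ follows a target distribution $F$ of unit variance, except that with probability $p_k$ it is stretched by a factor $\sigma_k\ge1$. Let $\overline X_n$ be the sample mean, $s_n^2$ the variance of the sum, $\xi$ a standard normal variable and $K$ the Kolmogorov distance. Berckmoes and Molenberghs (2015, Theorem 4.10) proved that the conditions
\begin{equation}\label{eq:hyp}
\frac1n\sum_{k=1}^np_k\sigma_k^2\to L,\qquad \frac1n\sum_{k=1}^np_k\to0,\qquad \frac1{s_n^2}\max_{k\le n}p_k\sigma_k^2\to0
\end{equation}
imply
\begin{equation}\label{eq:BM}
\limsup_{n\to\infty}K\Big(\xi,\frac n{s_n}(\overline X_n-\mu)\Big)\le\frac L{1+L}.
\end{equation}
The right-hand side bounds the Lindeberg index of Berckmoes, Lowen, and Van Casteren (2013), and it equals that index in the example of section 5.

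Part of the error in \eqref{eq:BM} is due to the choice of $s_n$, which takes no account of the outliers that actually occur. We ask what remains when $s_n$ is replaced by the best \emph{normalizer}, by which we mean a positive, shift invariant, possibly randomized statistic. The answer has four parts.

\begin{enumerate}
\item For symmetric $F$ nothing remains. One explicit normalizer gives an error $O(n^{-1/10})$, uniformly in $(p_k,\sigma_k)_k$. The same bound holds for arbitrary independent observations that are symmetric about $\mu$ and have no atom at $\mu$ (Theorem \ref{thm:sym} and Corollary \ref{cor:sym}).
\item For every $F$ and every $(p_k,\sigma_k)_k$, if the normalizer may depend on these, what remains is asymptotically exactly the median bias of $\overline X_n$ (Theorem \ref{thm:bias}).
\item Adaptation has a price. Let $F$ be normal and $L>0$. Normalizers that give asymptotic normality for all contaminations satisfying \eqref{eq:hyp} cannot have mean $O(s_n)$ for all of them (Theorem \ref{thm:price}). The order of this moment is sharp, since all moments of order less than one can be kept bounded relative to $s_n$.
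\item For every asymmetric $F$, the order of \eqref{eq:BM} as $L\downarrow0$ cannot be improved by any normalizer (Theorem \ref{thm:example}).
\end{enumerate}
These results concern the limits of normal approximation. They do not make $\overline X_n$ a more accurate estimator.

The closest earlier work concerns one particular normalizer, that of Student, and the related self-normalized sums. For identically distributed observations, Student's statistic is asymptotically standard normal only in the domain of attraction of the normal law (Gin\'e, G\"otze, and Mason 1997). For independent symmetric observations, the self-normalized sum is so exactly when its largest term is negligible (Egorov 1997). Li et al.\ (2026) give necessary and sufficient conditions for independent triangular arrays. Outside the normal domain of attraction, normal limits have been obtained by trimming or censoring the sum (Hahn and Kuelbs 1988; Hahn, Kuelbs, and Weiner 1990). Here the sum is left intact and its largest terms need not be negligible. Kuchibhotla, Balakrishnan, and Wasserman (2022) showed that valid confidence intervals exist precisely when some estimator has vanishing median bias. Theorem \ref{thm:bias} gives the median bias a similar role for the normal approximation of the sample mean itself.

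Section 2 fixes the notation. Section 3 treats the sum of a normal variable and an observed outlier, by means of Brownian motion stopped at a square-root boundary. Section 4 contains the first three results and section 5 the fourth. Section 6 lists open questions.

\section{Formal framework}

Throughout, $F$ is a distribution function with mean $0$ and variance $1$, and $X$ has distribution $F$. A \emph{design} is a sequence $(p_k,\sigma_k)_k$ in $[0,1]\times[1,\infty)$. Unless stated otherwise, the observations are independent with
\[
X_k\sim(1-p_k)F(\cdot-\mu)+p_kF\Big(\frac{\cdot-\mu}{\sigma_k}\Big),
\]
and we write
\[
S_n=n(\overline X_n-\mu),\qquad s_n^2=\sum_{k=1}^n(1-p_k+p_k\sigma_k^2).
\]

A \emph{normalizer} is a measurable function $V_n=V_n(X_1,\dots,X_n,\omega)$ with values in $(0,\infty)$ that does not change when a constant is added to all observations. Here $\omega$ is an auxiliary random element independent of the data; see Remark \ref{rem:nonrandom} for its removal. The law of $S_n/V_n$ does not depend on $\mu$, so \emph{we take $\mu=0$ in all proofs}.

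We define the \emph{median bias} by
\[
\beta_n=\max\{\PP[\overline X_n\le\mu],\PP[\overline X_n\ge\mu]\}-\tfrac12 .
\]
Recall that $K(\eta,\eta')=\sup_x|\PP[\eta\le x]-\PP[\eta'\le x]|$. Division by $V_n$ preserves signs, so every normalizer satisfies
\begin{equation}\label{eq:sign}
K(\xi,S_n/V_n)\ge\beta_n .
\end{equation}

The variables $\xi$ and $Z$ are standard normal, with distribution function $\Phi$ and density $\varphi$. The letter $C$ denotes absolute constants. Since $K(\xi,q\xi)\le C|q-1|$ for $q>0$, arbitrary random variables $H$ and $\eta$ satisfy
\begin{equation}\label{eq:factor}
K(\xi,H\eta)\le K(\xi,\eta)+C\epsilon+\PP[|H-1|>\epsilon],\qquad 0<\epsilon\le\tfrac12 .
\end{equation}

We use two classical facts. First, let $Y$ be a sum of independent centered variables, each bounded by $\delta$ in absolute value, and let $b^2$ be its variance. The Berry--Esseen theorem and its $L^1$ version (Chen, Goldstein, and Shao 2011) give
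\begin{equation}\label{eq:BE}
b\,K(Y,bZ)\le C\delta,\qquad \E|Y-bZ|\le C\delta\quad\text{for a suitable coupling}.
\end{equation}
Second, put $Q(\eta,h)=\sup_x\PP[x\le\eta\le x+h]$, so that $Q(\eta,th)\le(1+t)Q(\eta,h)$. For independent $\eta_k$, the Kolmogorov--Rogozin inequality (Petrov 1995) states that
\begin{equation}\label{eq:KR}
Q\Big(\sum_k\eta_k,h\Big)\le C\Big(\sum_k\big(1-Q(\eta_k,h)\big)\Big)^{-1/2}.
\end{equation}

\section{Square-root boundaries}

Let $(W_t)_{0\le t\le1}$ be a standard Brownian motion independent of $Z$, with filtration $(\mathcal F_t)$. For $u\ge0$ put
\[
\tau_u=\inf\{t:|W_t|\ge u\sqrt{1-t}\},\qquad R_u=\sqrt{1-\tau_u}.
\]
Almost surely $W_1\ne0$, so $R_u>0$. Also, $R_u$ is nonincreasing in $u$.

Passage times of this kind go back to Breiman (1967) and Shepp (1967). Factorizations like the next one were used to study them by Enriquez, Sabot, and Yor (2008) and by Alili and Matsumoto (2018). We claim no novelty for it, but include the short proof.

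\begin{lem}\label{lem:factor}
Let $u\ge0$, and let $D>0$ be independent of $Z$. Then $|Z+u|/D$ has the law of $|\xi|$ if and only if $D$ has the law of $1/R_u$. Moreover, $\E[1/R_u]=e^{u^2/2}$.
\end{lem}

\begin{proof}
By the strong Markov property, $W_1=R_u(\pm u+Z')$, where the sign is that of $W_{\tau_u}$ and $Z'$ is standard normal and independent of $\mathcal F_{\tau_u}$. Hence $R_u|Z+u|$ has the law of $|\xi|$. If $|Z+u|/D$ has this law too, then for real $\theta$
\[
\E|Z+u|^{i\theta}\,\E D^{-i\theta}=\E|Z+u|^{i\theta}\,\E R_u^{i\theta}
=\frac{2^{i\theta/2}}{\sqrt\pi}\,\Gamma\Big(\frac{1+i\theta}2\Big)\ne0 .
\]
So $-\log D$ and $\log R_u$ have the same characteristic function. Finally,
\[
\E\Big[\frac{\Phi(u+x/R_u)-\Phi(u-x/R_u)}{2x}\Big]=\frac{\PP[|\xi|\le x]}{2x}\to\varphi(0)\qquad(x\downarrow0).
\]
Fatou's lemma shows that $1/R_u$ is integrable. Dominated convergence then gives $\varphi(u)\E[1/R_u]=\varphi(0)$.
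\end{proof}

Thus $b/R_{|j|/b}$ is the right divisor for $|j+bZ|$. To include the case $b=0$, we define, for $b\ge0$ and $(b,j)\ne(0,0)$,
\[
\tau=\inf\{t:b|W_t|\ge|j|\sqrt{1-t}\},\qquad G(b,j)=\Big(\frac{b^2+j^2}{1-\tau+W_\tau^2}\Big)^{1/2}.
\]
Then $G(b,j)=b/R_{|j|/b}$ if $b>0$, and $G(b,j)=|j|/|W_\tau|$ if $j\ne0$. We set $G(0,0)=1$. As $1-\tau+W_\tau^2=\E[W_1^2\mid\mathcal F_\tau]$, Jensen's inequality gives
\begin{equation}\label{eq:moment}
\E[G(b,j)^\gamma]\le1+(b+|j|)^\gamma\,\E|\xi|^{-\gamma},\qquad0<\gamma<1 .
\end{equation}

In the application, $b$ and $j$ are estimated, and the estimation errors depend on the numerator. The next lemma allows for this.

\begin{lem}\label{lem:stable}
Let $b,\delta>0$ and $j\in\mathbb R$. Let $Y$ be a sum of independent centered variables bounded by $\delta$, with total variance $b^2$. Let $\hat b\ge0$ and $\hat\jmath$ be random variables with $|\hat b-b|\le\delta$ and $|\hat\jmath-j|\le\delta$. If $W$ is independent of $(Y,\hat b,\hat\jmath)$, then $T=|j+Y|/G(\hat b,\hat\jmath)$ satisfies
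\[
K(|\xi|,T)\le C\min\Big\{1,\frac\delta b,\frac{b+\delta}{|j|}\Big\}.
\]
\end{lem}

\begin{proof}
We may assume that $j\ge0$. For the bound $C\delta/b$, we may also assume that $b=1$ and $\delta\le1/4$. Put
\[
u_-=\frac{(j-\delta)^+}{1+\delta},\qquad u_+=\frac{j+\delta}{1-\delta}.
\]
Then $u_-\le|\hat\jmath|/\hat b\le u_+$, and monotonicity gives
\[
\frac{|j+Y|R_{u_+}}{1+\delta}\le T\le\frac{|j+Y|R_{u_-}}{1-\delta}.
\]
It suffices to treat these two bounds. In each, $R_{u_\pm}$ is independent of $Y$, so by \eqref{eq:BE} replacing $Y$ by $Z$ costs at most $C\delta$. For $u=u_\pm$ we can write $j=qu+\theta$ with $|q-1|\le\delta$ and $|\theta|\le\delta$. Then $j+Z=q(u+(Z+\theta)/q)$, and $(Z+\theta)/q$ is within $C\delta$ of $Z$ in total variation. By Lemma \ref{lem:factor}, the two bounds are within Kolmogorov distance $C\delta$ of $q|\xi|/(1\pm\delta)$, and hence of $|\xi|$.

For the last bound, we may assume that $j=1$ and $\epsilon=b+\delta\le1/4$. Put $v=1/(2\epsilon)$. Since $|\hat\jmath|\ge v\hat b$, the time $\tau$ that defines $G(\hat b,\hat\jmath)$ is at least $\tau_v$. The variable
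\[
B=R_v^{-1}\sup_{\tau_v\le t\le1}|W_t-W_{\tau_v}|
\]
is independent of $R_v$ and has the law of $\sup_{t\le1}|W_t|$. As $T=|1+Y||W_\tau|/|\hat\jmath|$, we get
\[
vR_vH_-\le T\le vR_vH_+,\qquad H_\pm=\frac{|1+Y|(1\pm B/v)^+}{1\mp\delta}.
\]
With $H_0=|1+Z/v|$, the product $vR_vH_0$ has the law of $|\xi|$. Each $H\in\{H_-,H_0,H_+\}$ is independent of $R_v$ and satisfies $\E|H-1|\le C\epsilon$. It remains to show that $K(vR_vH,vR_v)\le C\epsilon$ for such $H$.

With probability at least $1/2$ we have $|Z|\le1$, and then $|\log H_0|\le4\epsilon$. Since $\log|\xi|$ has a bounded density,
\[
Q(\log R_v,\epsilon)\le2Q(\log|\xi|,9\epsilon)\le C\epsilon .
\]
So $Q(\log R_v,h)\le C(\epsilon+h)$ for all $h\ge0$. It follows that $K(qR_v,R_v)\le C(\epsilon+|q-1|)$ for every $q\ge0$, this being trivial when $|q-1|>1/2$. Conditioning on $H$ completes the proof.
\end{proof}

Lemma \ref{lem:factor} corrects only the absolute value. When the outlier is random with a known law, a Skorokhod embedding does more.

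\begin{lem}\label{lem:embed}
Let $U$, $Z$ and $\omega$ be independent, with $U$ real valued and $\omega$ uniform on $(0,1)$. There is a measurable $g>0$, depending only on the law of $U$, such that
\[
K\big(\xi,g(U,\omega)(Z+U)\big)=\big|\PP[Z+U>0]-\tfrac12\big|.
\]
\end{lem}

\begin{proof}
Define $w$ by $\Phi(w)=\E\Phi(U)=\PP[Z+U>0]$. By symmetry we may assume that $w\ge0$. The process
\[
N_t=\Phi\Big(\frac{w+W_t}{\sqrt{1-t}}\Big)=\PP[w+W_1>0\mid\mathcal F_t],\qquad t<1,
\]
is a continuous martingale that starts at $\Phi(w)$ and tends to $0$ or $1$. The law of $\Phi(U)$ is a mixture of laws with mean $\Phi(w)$, each carried by at most two points of $(0,1)$ (Kallenberg 2002, Lemma 14.4). Draw these points from the mixing distribution, independently of $W$, and let $\tau'$ be the first time at which $N$ visits one of them. Then $\tau'<1$, and by optional stopping $N_{\tau'}$ has the law of $\Phi(U)$.

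Put $R'=\sqrt{1-\tau'}$ and $U'=(w+W_{\tau'})/R'$. Then $U'$ has the law of $U$, and $w+W_1=R'(Z'+U')$ with $Z'$ standard normal and independent of $(U',R')$. Let $g_0(u,\cdot)$ be the conditional quantile function of $R'$ given $U'=u$. It follows that
\[
g_0(U,\omega)(Z+U)\sim N(w,1).
\]
If $w=0$, take $g=g_0$. Otherwise take $g=qg_0$ with $q=e^{-w^2/2}$. The difference of distribution functions is then $\Phi(x/q-w)-\Phi(x)$. Its only critical points are $0$ and $x_1=2wq/(1-q^2)$. At $0$ it equals $\frac12-\Phi(w)$. Since $x_1/q-w=w+qx_1=(x_1^2+w^2)^{1/2}$, its value at $x_1$ is positive and at most
\[
\Phi(w+x_1)-\Phi(x_1)\le\Phi(w)-\tfrac12 .\qedhere
\]
\end{proof}

\section{Normalization and asymptotic normality}

We begin with a normalizer that uses no knowledge of the model. Let $r=\lceil n^{2/5}\rceil$. Let $M$ be the sample median, taken as the midpoint of the two central observations if $n$ is even, and let $t$ be the $r$-th largest of the numbers $|X_k-M|$. Let $\Lambda$ be uniform on $[1,2]$, with $\Lambda$, $W$ and the data independent. Define
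\[
\hat I=\{k:|X_k-M|>\Lambda t\},\qquad
\hat\jmath=\sum_{k\in\hat I}(X_k-M),\qquad
\hat b^2=\min_{m\in\mathbb R}\sum_{k\notin\hat I}(X_k-m)^2,
\]
and put
\[
V_n^*=G(\hat b,\hat\jmath).
\]
Observe that $|\hat I|<r$. The factor $\Lambda$ makes it unlikely that the signs of the errors decide which observations are flagged as outliers.

\begin{thm}\label{thm:sym}
Let $X_1,\dots,X_n$ be arbitrary independent random variables, each symmetric about $\mu$. Then
\[
K(\xi,S_n/V_n^*)\le Cn^{-1/10}+\PP\big[\#\{k:X_k\ne\mu\}<r\big].
\]
\end{thm}

\begin{proof}
We may assume that $n$ is so large that $r\le\sqrt n\le n/4$. Condition on the numbers $a_k=|X_k|$, and relabel so that $a_1\ge\dots\ge a_n$. The signs are then independent and uniform. It suffices to prove the bound $Cn^{-1/10}$ when $a=a_r>0$. A change of all signs leaves $V_n^*$ fixed, so $S_n/V_n^*$ is symmetric and we need only compare $|S_n|/V_n^*$ with $|\xi|$.

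Put $d=a_{\lceil n/2\rceil}\le a$. More than half of the observations lie in $[-d,d]$. Hence $|M|\le d$ and $|t-a|\le d$. Let
\[
I=\{k:a_k>\Lambda a\},\qquad j=\sum_{k\in I}X_k,\qquad Y=\sum_{k\notin I}X_k,\qquad b^2=\sum_{k\notin I}a_k^2 .
\]
The set $I$ does not depend on the signs and is contained in $\{1,\dots,r-1\}$. Therefore
\begin{equation}\label{eq:ad}
a\le b,\qquad d\le2b/\sqrt n .
\end{equation}

We first compare $(\hat b,\hat\jmath)$ with $(b,j)$. If $k\in I\triangle\hat I$, then $|a_k-\Lambda a|\le3d$, and in particular $a_k\le5a$. If also $k\ge r$, then $k\in\hat I$ and $(\Lambda-1)a\le3d$. Thus
\[
\sum_{k\in I\triangle\hat I}a_k\le\Delta:=5a\Big(\#\{k<r:|a_k-\Lambda a|\le3d\}+r\mathbf 1_{\{(\Lambda-1)a\le3d\}}\Big).
\]
The variable $\Delta$ depends only on $\Lambda$, and
\begin{equation}\label{eq:Delta}
\E\Delta\le45rd,\qquad|\hat\jmath-j|\le\Delta+rd .
\end{equation}
With $\tilde b^2=\sum_{k\notin\hat I}a_k^2$, we have $|\tilde b-b|\le\Delta$ and
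\[
\hat b^2=\tilde b^2-\frac1{n-|\hat I|}\Big(\sum_{k\notin\hat I}X_k\Big)^2 .
\]
So $|\hat b-\tilde b|\le(|Y|+\Delta)\sqrt{2/n}$. On the event $\{|Y|\le rb\}$, both $|\hat b-b|$ and $|\hat\jmath-j|$ are therefore at most
\[
f=2\Delta+2rb/\sqrt n .
\]
By \eqref{eq:ad} and \eqref{eq:Delta}, $\E[f/b]\le Cr/\sqrt n$.

Now condition on $\Lambda$ and on the signs in $I$, which fixes $b$, $j$ and $f$. The event $\{|Y|>rb\}$ has conditional probability at most $r^{-2}$, and on it we replace $(\hat b,\hat\jmath)$ by $(b,j)$. Lemma \ref{lem:stable} then applies with $\delta=2a+f$. Either $f>b$ or $\delta\le3b$, and in both cases the conditional Kolmogorov distance is at most
\[
r^{-2}+C\frac fb+C\min\Big\{1,\frac ab,\frac b{|j|}\Big\}.
\]

It remains to average the minimum over the signs in $I$. If $|I|\le r/2$, then $b^2\ge ra^2/2$, so the minimum is at most $\sqrt{2/r}$. If $|I|>r/2$, then \eqref{eq:KR} with $h=a$ gives $\PP[|j|\le xa\mid\Lambda]\le Cx/\sqrt r$ for $x\ge1$. The minimum is at most $\min\{1,(a/|j|)^{1/2}\}$, so its average is at most
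\[
\int_0^1\min\{1,Cy^{-2}r^{-1/2}\}\,dy\le Cr^{-1/4}.
\]
The total error is at most $C(r^{-1/4}+r/\sqrt n)\le Cn^{-1/10}$.
\end{proof}

\begin{cor}\label{cor:sym}
Let $F$ be symmetric and $0<\gamma<1$. For every design and every $n$,
\[
K(\xi,S_n/V_n^*)\le C_F\,n^{-1/10},\qquad\E[(V_n^*/s_n)^\gamma]\le C_\gamma,
\]
where $C_F$ depends only on $F$ and $C_\gamma$ only on $\gamma$.
\end{cor}

\begin{proof}
The number of nonzero observations is binomial with parameters $n$ and $\PP[X\ne0]>0$, whatever the design. This gives the first bound.

For the second, put $A^2=\sum_kX_k^2$. Clearly $\hat b\le A$. Given the absolute values of the observations, we also have $\E|\hat\jmath|\le CA$. For bounded $n$ this is trivial. For large $n$ it follows from \eqref{eq:ad} and \eqref{eq:Delta} if $a_r>0$, and from $\hat\jmath=S_n$ if $a_r=0$. Now use \eqref{eq:moment}, Jensen's inequality, $\E A\le s_n$ and $s_n\ge1$.
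\end{proof}

Corollary \ref{cor:sym} does not assume \eqref{eq:hyp}. For symmetric $F$ it thus also applies to the designs in Question 1 of Berckmoes and Molenberghs (2015), for which the average variance tends to infinity.

We now drop symmetry and show that the elementary bound \eqref{eq:sign} is always asymptotically attained.

\begin{thm}\label{thm:bias}
For every $F$ and every design there are normalizers $V_n$, depending on $F$ and the design but not on $\mu$, such that
\[
K(\xi,S_n/V_n)-\beta_n\to0 .
\]
In particular, normalizers with $S_n/V_n\wto\xi$ exist if and only if $\beta_n\to0$.
\end{thm}

\begin{proof}
Put $N_n(h)=\sum_{k\le n}\PP[|X_k|>h]$. Let $\rho=\rho_n$ be the smallest number of the form $2^in^{1/4}$, $i=0,1,\dots$, with $N_n(\rho)\le\sqrt\rho$. We claim that
\begin{equation}\label{eq:spread}
|S_n|/\rho_n\stackrel{\PP}{\rightarrow}\infty .
\end{equation}
Let $\kappa=\min\{\PP[X\ge0],\PP[X\le0]\}>0$. A closed interval of length $h$ that contains $0$ lies in $[-h,h]$. One that does not contain $0$ is missed by $X_k$ with probability at least $\kappa$. So $1-Q(X_k,h)\ge\kappa\PP[|X_k|>h]$, and \eqref{eq:KR} gives
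\[
Q(S_n,h)\le C(\kappa N_n(h))^{-1/2}.
\]
If $i=0$, take a fixed $h>0$ with $\PP[|X|>h]>0$. Then $N_n(h)\ge n\PP[|X|>h]$, whence $Q(S_n,\rho)=O(n^{-1/4})$. If $i>0$, take $h=\rho/2$. Minimality of $\rho$ gives $Q(S_n,\rho)=O(\rho^{-1/4})$. Thus $Q(S_n,\rho_n)\to0$, which proves \eqref{eq:spread}.

Next we choose a threshold. For $n\ge2$, the average over $t\in[2\rho,3\rho]$ of
\[
\sum_{k\le n}\PP\big[\,\big||X_k|-t\big|\le\rho^{1/4}\big]
\]
is at most $2\rho^{-3/4}N_n(\rho)\le2\rho^{-1/4}$. Fix a $t$ in this interval for which the sum is at most $2\rho^{-1/4}$. For the rest of the proof, $k$ ranges over $\{2,\dots,n\}$. The sets
\[
I=\{k:|X_k|>t\},\qquad\hat I=\{k:|X_k-X_1|>t\}
\]
satisfy $\PP[I\ne\hat I]\le\PP[|X_1|>\rho^{1/4}]+2\rho^{-1/4}\to0$.

Let $m_k$ and $v_k^2$ be the mean and variance of $X_k$ given $|X_k|\le t$, or zero if this event is null. They are constants determined by $F$, the design and $n$. Put
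\[
b=\rho+\Big(\sum_{k\notin I}v_k^2\Big)^{1/2},\qquad
j=\sum_{k\in I}(X_k-X_1)+\sum_{k\notin I}m_k,
\]
and $Y=\sum_{k\notin I}(X_k-m_k)$. Then
\[
S_n=j+Y+(|I|+1)X_1 .
\]
Let $\mathcal G$ be generated by $X_1$, $I$ and $(X_k)_{k\in I}$. Given $\mathcal G$, the variable $Y$ is a sum of independent centered variables bounded by $6\rho$, and its law depends only on $I$. By \eqref{eq:BE}, an extension of the probability space carries a standard normal $Z$, independent of $\mathcal G$, with $\E|Y-bZ|\le C\rho$. Since $\E|I|\le\sqrt\rho$, we obtain $S_n=j+bZ+O_{\PP}(\rho)$. By \eqref{eq:spread},
\begin{equation}\label{eq:ratio}
\frac{S_n}{j+bZ}\stackrel{\PP}{\rightarrow}1 .
\end{equation}

Apply Lemma \ref{lem:embed} to the $\mathcal G$-measurable variable $U=j/b$, with $\omega$ independent of everything else, and call the resulting function $g_n$. Define $\hat b$ and $\hat\jmath$ like $b$ and $j$, with $\hat I$ in place of $I$. They depend on the data only through the differences $X_k-X_1$. So
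\[
V_n=\hat b/g_n(\hat\jmath/\hat b,\omega)
\]
is a normalizer. On $\{I=\hat I\}$, the quotient $S_n/V_n$ is the ratio in \eqref{eq:ratio} times $g_n(U,\omega)(Z+U)$. By \eqref{eq:factor} and \eqref{eq:ratio},
\begin{align*}
K(\xi,S_n/V_n)&\le|\PP[Z+U>0]-\tfrac12|+o(1)\\
&=|\PP[S_n>0]-\tfrac12|+o(1)\le\beta_n+o(1).
\end{align*}
The reverse inequality is \eqref{eq:sign}.
\end{proof}

\begin{rem}\label{rem:nonrandom}
If $F$ has a density, no auxiliary randomness is needed for Theorem \ref{thm:bias}, or for asymptotic normality under each design when $F$ is symmetric. Indeed, the fractional part of $n(X_1-X_2)$ is shift invariant and independent of $X_3,\dots,X_n$, and it converges in total variation to the uniform law. Use it to generate $\omega$, and compute the normalizer from $X_3,\dots,X_n$. By \eqref{eq:spread} and \eqref{eq:factor}, the first two terms of $S_n$ have no asymptotic effect.
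\end{rem}

The square-root boundary is forced on us by the problem. To make this precise, let $P_{n,c}$ be the law of the following sample. A position is chosen uniformly at random. Given this position, the $n$ observations are independent, centered and normal, with variance $c^2n$ at the chosen position and variance $1$ elsewhere. Let $A_n$ be the mean of the $n-1$ regular observations, and write the outlier as $A_n+\sqrt n\,U_n$.

\begin{lem}\label{lem:rigid}
Let $n$ run through an infinite set of integers. Suppose that normalizers $V_n$ satisfy $S_n/V_n\wto\xi$ under $P_{n,c}$ for every $c>0$. Then, under $P_{n,c}$,
\[
\big(|U_n|,V_n/\sqrt n\big)\wto\big(c|Z|,1/R_{c|Z|}\big).
\]
For $c\ge1$, the limit law of $V_n/\sqrt n$ has infinite mean.
\end{lem}

\begin{proof}
Put $Z_n=\sqrt nA_n$ and $D_n=V_n/\sqrt n$, so that $S_n/V_n=(Z_n+U_n)/D_n$. By shift invariance, $D_n$ is a function of $U_n$, the position of the outlier, the residuals of the regular observations about $A_n$, and $\omega$. The last three are jointly independent of $(Z_n,U_n)$, and their law does not involve $c$. So the conditional law of $D_n$ given $(Z_n,U_n)$ is a kernel $\nu_n(U_n,\cdot)$ that does not depend on $c$. Moreover, $(Z_n,U_n)$ converges in total variation to an independent pair $(Z,U)$ with $U\sim N(0,c^2)$.

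Every subsequence has a further subsequence along which the measures $\varphi(u)\,du\,\nu_n(u,dy)$ converge weakly on $\mathbb R\times[0,\infty]$, say to $\varphi(u)\,du\,\nu(u,dy)$. The first marginal is fixed, so by approximation in $L^1$ the convergence persists when $\varphi$ is replaced by any other probability density. For every $c$ we thus have $(Z_n,U_n,D_n)\wto(Z,U,D)$, where $D$ has conditional law $\nu(U,\cdot)$ given $(Z,U)$. Since $Z+U\ne0$ almost surely, $|Z+U|/D$ has the law of $|\xi|$. In particular, $0<D<\infty$ almost surely.

For $u>0$, let $D^{(u)}$ have law $\frac12(\nu(u,\cdot)+\nu(-u,\cdot))$ and be independent of $Z$. For each $x>0$ we have shown that
\[
\int_0^\infty\big(\PP[|Z+u|\le xD^{(u)}]-\PP[|\xi|\le x]\big)e^{-u^2/(2c^2)}\,du=0\qquad\text{for all }c>0 .
\]
By uniqueness of Laplace transforms, the difference of probabilities vanishes for almost every $u$, simultaneously for all rational $x$. By Lemma \ref{lem:factor}, $D^{(u)}$ has the law of $1/R_u$ for almost every $u$. This identifies every subsequential limit. Finally, $\E[1/R_{c|Z|}]=\E e^{c^2Z^2/2}=\infty$ for $c\ge1$.
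\end{proof}

For $L>0$, let $\mathcal D_L$ be the set of designs with
\[
p_k\sigma_k^2=L,\qquad\sigma_k^2\ge\max\{1,L\}\sqrt k\qquad\text{for all }k .
\]
Each of them satisfies \eqref{eq:hyp}. The next theorem shows that the restriction $\gamma<1$ in Corollary \ref{cor:sym} cannot be removed by choosing another normalizer, however small $L$ is. It assumes no uniformity over designs.

\begin{thm}\label{thm:price}
Let $F=\Phi$ and $L>0$. Suppose that one sequence of normalizers satisfies $S_n/V_n\wto\xi$ for every design in $\mathcal D_L$. Then there is a design in $\mathcal D_L$ for which
\[
\limsup_{n\to\infty}\E[V_n]/s_n=\infty .
\]
\end{thm}

\begin{proof}
Suppose not. We first obtain some uniformity from Baire's theorem. Identify a design with $(\sigma_k)_k$. Then $\mathcal D_L$ is a countable product of closed half-lines, and so is completely metrizable. The law of $(X_1,\dots,X_n)$ depends continuously on the design in total variation. Hence $K(\xi,S_n/V_n)$ is continuous in the design and $\E V_n$ is lower semicontinuous.

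Since $s_n^2\le(1+L)n$, the closed sets $\{\E V_n\le A\sqrt n\text{ for all }n\ge A\}$, $A\in\mathbb N$, cover $\mathcal D_L$. Fix an $A$ for which this set has nonempty interior. For each $i\in\mathbb N$, that interior is covered by the closed sets $\{K(\xi,S_n/V_n)\le1/i\text{ for all }n\ge N\}$, $N\in\mathbb N$. A second application of Baire's theorem gives an initial segment of a design, of some length $N_i$, such that all its continuations in $\mathcal D_L$ satisfy
\begin{equation}\label{eq:baire}
K(\xi,S_n/V_n)\le1/i,\qquad\E V_n\le A\sqrt n\qquad(n\ge N_i).
\end{equation}
Let $\lambda_i$ be the law of the first $N_i$ observations under this segment.

For $c>0$, $0<m\le L/c^2$ and $n>m$, let $\Pi_{n,c,m}$ be the law of $n$ independent observations from
\[
(1-m/n)N(0,1)+(m/n)N(0,c^2n).
\]
Continue the initial segment at random: independently at each of the next $n$ indices, take $\sigma_k^2=c^2n$ with probability $mc^2/L$, and $\sigma_k^2=H$ otherwise. These choices are allowed in $\mathcal D_L$ for all $c\ge1/i$ once $n$ and $H$ are large. As $H\to\infty$, the resulting mixture of sample laws converges in total variation to $\lambda_i\otimes\Pi_{n,c,m}$. Both inequalities in \eqref{eq:baire} are preserved by mixtures and by total variation limits. They therefore hold under $\lambda_i\otimes\Pi_{n,c,m}$, at sample size $N_i+n$.

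We now remove the initial segment. Let $\zeta\sim\lambda_i$ be auxiliary, let $M$ be the median of $X_1,\dots,X_n$, and define the normalizer
\[
V'_{i,n}=V_{N_i+n}(\zeta_1+M,\dots,\zeta_{N_i}+M,X_1,\dots,X_n,\omega).
\]
Fix $i$ and let $n\to\infty$. Under $\Pi_{n,c,m}$ we have $M\to0$ and $|S_n|\to\infty$ in probability, uniformly in $c\in[1/i,i]$ and $m\le L/c^2$. Since $\lambda_i$ has a density, the total variation distance between the law of the augmented sample and $\lambda_i\otimes\Pi_{n,c,m}$ tends to $0$. The ratio of $S_n$ to the sum of the augmented sample tends to $1$ in probability. Both limits are uniform in the same sense. By \eqref{eq:factor}, we can choose $n_1<n_2<\cdots$ such that $V'_{n_i}=V'_{i,n_i}$ satisfies
\begin{equation}\label{eq:diag}
K(\xi,S_{n_i}/V'_{n_i})\le2/i,\qquad\E\min\{V'_{n_i}/\sqrt{n_i},\,i\}\le A+1
\end{equation}
under $\Pi_{n_i,c,m}$, for all these $c$ and $m$.

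Finally we condition on the number of outliers. Fix $c>0$ and $x\in\mathbb R$. Let $q_{i,l}$ be the probability of $\{S_{n_i}/V'_{n_i}\le x\}$ given that exactly $l$ observations are contaminated. It does not depend on $m$. If $q_{i,l}\to q_l$ for all $l$ along a subsequence, then \eqref{eq:diag} yields
\[
\sum_{l\ge0}e^{-m}\frac{m^l}{l!}\,q_l=\Phi(x),\qquad0<m\le L/c^2 .
\]
Comparing power series gives $q_1=\Phi(x)$. Hence $S_{n_i}/V'_{n_i}\wto\xi$ under $P_{n_i,c}$ for every $c$. By Lemma \ref{lem:rigid}, $\E\min\{V'_{n_i}/\sqrt{n_i},i\}\to\infty$ under $P_{n_i,1}$. But under $\Pi_{n_i,1,L}$, the probability of exactly one outlier tends to $Le^{-L}>0$. This contradicts the second inequality in \eqref{eq:diag}.
\end{proof}

\section{Example}

We turn to the design
\begin{equation}\label{eq:design}
p_k=p/k,\qquad\sigma_k^2=s^2k,\qquad0<p<1<s .
\end{equation}
It is the case $a=b=1$ of Theorem 5.1 in Berckmoes and Molenberghs (2015). It satisfies \eqref{eq:hyp} with $L=ps^2$, and its Lindeberg index is $L/(1+L)$. The largest observation is not negligible here. For symmetric $F$, neither standardization nor self-normalization gives a standard normal limit, whereas $V_n^*$ does. For every other $F$, this design yields a lower bound that holds for all normalizers.

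\begin{thm}\label{thm:example}
Suppose that $F$ is not symmetric. There are $s>1$, $c>0$ and $p_0\in(0,1)$, depending only on $F$, such that for the design \eqref{eq:design} with $p<p_0$, every sequence of normalizers satisfies
\[
\liminf_{n\to\infty}K(\xi,S_n/V_n)\ge c\,\frac L{1+L}.
\]
Consequently, normalizers with $S_n/V_n\wto\xi$ exist for every design if and only if $F$ is symmetric.
\end{thm}

\begin{proof}
Let $f$ be the characteristic function of $F$, and put
\[
\psi(\theta)=\int_0^1\big(f(s\theta\sqrt x)-1\big)\frac{dx}x .
\]
Since $|f(\theta)-1|\le\theta^2/2$, the integrand is bounded and $|\psi(\theta)|\le s^2\theta^2/2$. Also $\operatorname{Re}\psi\le0$. The characteristic function of $S_n/\sqrt n$ is $\prod_{k\le n}(1+z_{n,k})$, where
\[
z_{n,k}=\Big(1-\frac pk\Big)\big(f(\theta/\sqrt n)-1\big)+\frac pk\big(f(s\theta\sqrt{k/n})-1\big).
\]
We have $|z_{n,k}|\le(1+L)\theta^2/(2n)$, and the second terms form a Riemann sum for $p\psi(\theta)$. So the product tends to $\exp(-\theta^2/2+p\psi(\theta))$. This function is continuous and integrable, so $S_n/\sqrt n$ converges to a law with a density. The inversion formula of Gil-Pelaez (1951) gives $\beta_n\to|B(p,s)|$, where
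\[
B(p,s)=\frac1\pi\int_0^\infty e^{-\theta^2/2}\operatorname{Im}e^{p\psi(\theta)}\,\frac{d\theta}\theta .
\]

Put $h(y)=\E\Phi(yX)-\frac12$. The same formula applied to $Z+yX$, together with Fubini's theorem, shows that
\[
\frac1\pi\int_0^\infty e^{-\theta^2/2}\operatorname{Im}\psi(\theta)\,\frac{d\theta}\theta
=2\int_0^s\frac{h(y)}y\,dy=:J(s).
\]
As $|e^z-1-z|\le|z|^2/2$ for $\operatorname{Re}z\le0$,
\begin{equation}\label{eq:expansion}
|B(p,s)-pJ(s)|\le\frac{L^2}{8\pi}\int_0^\infty\theta^3e^{-\theta^2/2}\,d\theta=\frac{L^2}{4\pi}.
\end{equation}

Suppose that $J(s)=0$ for all $s>1$. Then $h$ vanishes on $(1,\infty)$, and so does $h'(y)=\E[X\varphi(yX)]$. The finite measures $\E[X^+;X^2\in\cdot\,]$ and $\E[X^-;X^2\in\cdot\,]$ then have the same Laplace transform on a half-line. They coincide, which makes $F$ symmetric.

We may therefore fix $s>1$ with $J(s)\ne0$. By \eqref{eq:expansion}, $|B(p,s)|\ge|J(s)|L/(2s^2)$ for small $p$, and \eqref{eq:sign} gives the lower bound. The last assertion follows from this bound and Corollary \ref{cor:sym}.
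\end{proof}

By Theorem \ref{thm:bias}, $|B(p,s)|$ is the exact asymptotic error of the best normalizer for \eqref{eq:design}, for every $F$, $p$ and $s$.

Question 2 of Berckmoes and Molenberghs (2015) asks for lower bounds in terms of the Lindeberg index. The general lower bounds of Hall and Barbour (1984) and Berckmoes et al.\ (2013) concern the normalizer $s_n$. Theorem \ref{thm:example} gives, in this example, a linear lower bound that survives every change of normalizer. Corollary \ref{cor:sym} shows that no bound of that kind exists for symmetric $F$.

\section{Open questions}

\noindent\textbf{Question 1.} What is the best uniform rate in Theorem \ref{thm:sym}, over all choices of normalizer? For random signs and even $n$, inequality \eqref{eq:sign} gives a lower bound of order $n^{-1/2}$. We do not claim that the exponent $1/10$ is optimal.

\medskip
\noindent\textbf{Question 2.} The normalizer in Theorem \ref{thm:bias} uses the design. For asymmetric $F$, can one sequence of normalizers attain $\beta_n+o(1)$ for all designs satisfying \eqref{eq:hyp}?

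\end{document}
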